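\documentclass[twocolumn,amsmath,amssymb,prl,aps]{revtex4-1}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bra}[1]{\left\langle#1\right|}
\newcommand{\EE}{\mathrm{EE}}
\newcommand{\maxEE}{\mathrm{maxEE}}

\begin{document}
\title{Entanglement in Deep Learning Architectures from Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep convolutional networks can represent highly entangled quantum states
with few parameters. Levine, Sharir, Cohen and Shashua quantified this
ability: an overlapping convolutional arithmetic circuit of depth $L$ and
kernel size $K$ supports entanglement
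$\Omega(\min\{\alpha^d,LK\alpha^{d-1}\})$ for a sub-system of linear size
$\alpha$ in $d=1,2$ dimensions. In this letter we give a short,
self-contained proof. A stack of product layers computes a sliding parity
check, and a string that passes the check everywhere is determined by any
sufficiently long stretch of its entries. This gives the exact entanglement
spectrum of a single two-channel network, which attains the bound for all
sub-systems at once. We also give a short proof of the companion logarithmic
bound for deep recurrent networks, and extend it to arbitrary partitions.
\end{abstract}
\maketitle

\emph{Introduction.--}
A variational description of a many-body system is useful only if it can
hold the entanglement of the states of interest. For Tensor Networks this
capacity is governed by cuts in a graph. For neural-network wave
functions~\cite{carleo}, which may use each intermediate result many times,
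it has to be established by other means.

For restricted Boltzmann machines (RBMs), Deng, Li and Das Sarma obtained
volume-law entanglement by using long-range connections to pair distant
spins~\cite{deng}. Levine, Sharir, Cohen and Shashua~\cite{levine} showed
that in a convolutional network, depth can take the place of long-range
connections. Their theorem was later used to separate standard neural
networks from common Tensor Networks~\cite{contractions}.

The proof in Ref.~\cite{levine}, the only one we know of, is also based on
pairing. It adapts a construction of Sharir and Shashua~\cite{sharir}, which
has three stages. A single wide filter is designed to couple a site on one
side of the cut to a partner on the other. The resulting amplitude matrix is
shown to be equivalent, under row and column operations, to a Kronecker
product whose rank can be computed. Finally, the wide filter is simulated by
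a stack of narrow ones. Ref.~\cite{levine} then outlines how to pass from
the two halves of a square, treated in Ref.~\cite{sharir}, to a general
sub-system.

In this letter we prove the theorem without any of these stages. Each layer
just multiplies neighboring signs. The outcome is a monomial in the spins,
and we do not need to know which one: it is enough that its first and last
spins appear to the first power. The argument gives the von Neumann entropy
as well as the Schmidt rank, whereas a lower bound on the rank alone does
not bound that entropy from below.

The ingredients are familiar. Superpositions of codewords are a standard
source of entanglement~\cite{parker}, products of parity checks appear in
RBM representations of the toric code~\cite{toric}, and parity-check states
have been used to bound the size of autoregressive networks~\cite{lu}. The
property of the code that we use is the basic property of shift-register
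sequences~\cite{golomb}. Our contribution is the observation that a
convolutional arithmetic circuit generates such sequences directly, and that
this proves the theorem.

\emph{Parity checks in convolutional networks.--}
Consider $N=n^d$ particles on the lattice $\Lambda=\{1,\ldots,n\}^d$, where
$d=1,2$, with local states $s_p\in\{1,\ldots,M\}$. An overlapping
Convolutional Arithmetic Circuit (CAC) receives the standard-basis vector
$\x^0(p)=\hat e^{(s_p)}\in\R^M$ at each site $p$. Layer
$l\in\{1,\ldots,L\}$ has $r_l$ channels and stride $1$, and computes
\begin{equation}\label{eq:layer}
\x^l(p)=\bigodot_{k\in\K}
\left(W^{(k,l)}\x^{l-1}(p+k)+\mathbf{b}^{(k,l)}\right)
\end{equation}
for $p\in\Lambda$. Here $\odot$ is the entry-wise product, and $\x^l(p)=0$
for $p\notin\Lambda$ (zero padding). The window $\K\subset\mathbb{Z}^d$ is a
cube of side $K\geq2$ containing the origin, so it may be centered or
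anchored at a corner. Global product pooling gives the amplitudes
\begin{equation}\label{eq:pool}
y(s)=\prod_{p\in\Lambda}\w\cdot\x^L(p)
\end{equation}
of the state $\ket{\psi}\propto\sum_s y(s)\ket{s}$. For a partition $(A,B)$
of the sites, $\EE$ denotes the von Neumann entropy, in bits, of the reduced
state on $A$, and $\maxEE$ denotes its supremum over the parameters for
which $y\not\equiv0$.

Two conventions need comment. First, Ref.~\cite{levine} allows $\w$ to
depend on $p$, which can only increase $\maxEE$. Second,
Eq.~\eqref{eq:layer} is the layer of Ref.~\cite{sharir}, which
Ref.~\cite{levine} quotes without the biases $\mathbf{b}^{(k,l)}$. With zero
padding and no biases, a window that overhangs the lattice outputs zero, and
then $y\equiv0$. One should therefore either keep the biases, as we do here,
or leave the padded factors out of the product. Appendix~B shows that the
bound below holds under the second reading too.

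\begin{theorem}\label{thm:conv} (Proof in Appendix A)\\
Consider an overlapping CAC of depth $L$ and kernel size $K^d$, with
$M,r_1,\ldots,r_L\geq2$. Let $A$ be an interval of length $\alpha$ in 1D, or
an $\alpha\times\alpha$ square in 2D, located anywhere, with $|A|\leq|B|$.
Then
\begin{equation}\label{eq:main}
\maxEE\;\geq\;\tfrac15\min\left\{\alpha^d,\,LK\alpha^{d-1}\right\}.
\end{equation}
More precisely, let $t=\min\{L(K-1),\lceil n/7\rceil\}$. One choice of
parameters in $\{0,\pm1\}$ gives, for every such $A$, a flat entanglement
spectrum with $\EE=\alpha^{d-1}\min\{\alpha,t\}$.
\end{theorem}

Eq.~\eqref{eq:main} is Theorem~1 of Ref.~\cite{levine}, with an explicit
constant. The mechanism can be seen on a chain of spins $\sigma_p=\pm1$ with
$K=L=2$. If each layer multiplies adjacent entries, the first computes
$\sigma_p\sigma_{p+1}$ and the second computes
$\sigma_p\sigma_{p+1}^2\sigma_{p+2}=\sigma_p\sigma_{p+2}$. Adding a constant
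channel and pooling gives $y=\prod_p(1+\sigma_p\sigma_{p+2})$. Four strings
survive, and any two adjacent spins tell them apart, so a cut through the
bulk carries two bits. In general, each layer lengthens the check by up to
$K-1$ sites, and each added site contributes one more bit per row.

Because the state does not depend on $A$, it obeys a volume law at all
scales as soon as $t=\lceil n/7\rceil$. Taking $K=3$, $L=\lceil n/14\rceil$
and two channels recovers the parameter count of Ref.~\cite{levine}:
\begin{corollary}
For fixed $M$, there is a 2D overlapping CAC with $O(\sqrt N)$ parameters,
pooling included, whose state has $\EE\geq|A|/5$ for every square $A$ with
$|A|\leq N/2$.
\end{corollary}
Appendix~B also recovers the dependence on the number of channels and the
bound for networks with intermediate pooling, both given in the supplement
of Ref.~\cite{levine}, and shows that the order of Eq.~\eqref{eq:main} is
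optimal for fixed $M$.

\emph{Counting in recurrent networks.--}
The second result of Ref.~\cite{levine} concerns a Recurrent Arithmetic
Circuit (RAC) of depth two. It reads the inputs $\h^0_j=\hat e^{(s_j)}$ in
the order $j=1,\ldots,N$, and updates hidden states $\h^1_j,\h^2_j\in\R^R$
by
\begin{equation}\label{eq:rac}
\h^l_j=\left(W^{(\mathrm H,l)}\h^l_{j-1}\right)\odot
\left(W^{(\mathrm I,l)}\h^{l-1}_j\right).
\end{equation}
The amplitude is $y(s)=W^{\mathrm O}\h^2_N$, and the initial states
$\h^1_0,\h^2_0$ are among the parameters.

\begin{theorem}\label{thm:rec} (Proof in Appendix C)\\
For a depth-two RAC with $M,R\geq2$, and any partition $(A,B)$ of
$\{1,\ldots,N\}$ with $1\leq|A|\leq|B|$,
\begin{equation*}
\maxEE\;\geq\;\tfrac12\log_2|A|-O(1),
\end{equation*}
where the implied constant is absolute.
\end{theorem}

Ref.~\cite{levine} derives $\Omega(\log|A|)$ from a rank bound of
Ref.~\cite{memory} when $A$ lies to the right of $B$, and reports numerical
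evidence for other locations. Theorem~\ref{thm:rec} covers all locations,
although it does not reproduce the growth of that rank bound with $M$ and
$R$. In our proof the first layer counts the occurrences of a symbol, as in
Ref.~\cite{memory}, and the second selects one value of the count. The
limiting state is a Dicke state, whose logarithmic entropy is well
known~\cite{popkov}. A similar combination of running sums and gates, with
rectified linear units, represents Motzkin states~\cite{zha}.

\emph{Discussion.--}
The factor $LK$ in Theorem~\ref{thm:conv} has a concrete meaning: $L(K-1)$
is the length of a shift register that the network can enforce along each
row, and the contents of the register are the information shared across the
cut. Two channels, non-negative amplitudes and fully shared weights suffice.
Like the results they reprove, the theorems concern the largest entanglement
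available to an architecture. They do not say which physical states it
represents, or which states are reached by training.

\appendix
\section{A. Entanglement of Sliding Parity Checks}

\emph{Proof} (of Theorem~\ref{thm:conv}).
A \emph{run} is a set of consecutive points in one row. In 1D the whole
chain is a single row.

\emph{The network.}
Write $t=t_1+\cdots+t_L$ with integers $0\leq t_l\leq K-1$, and choose runs
$I_l\subset\K$ of $t_l+1$ offsets, each containing $0$. Put $\sigma_p=1$ if
$s_p=1$, $\sigma_p=-1$ if $s_p=2$, and $\sigma_p=0$ if $s_p>2$ or
$p\notin\Lambda$. Then $u^0(p)=\sigma_p^2$ and $z^0(p)=\sigma_p$ are the sum
and the difference of the first two entries of $\x^0(p)$.

In each output channel, a factor of Eq.~\eqref{eq:layer} can be set to a
linear function of its input, or switched off by zero weights and a unit
bias (as in Ref.~\cite{sharir}). So two channels can compute
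\begin{equation}\label{eq:uz}
u^l(p)=u^{l-1}(p),\qquad z^l(p)=\prod_{k\in I_l}z^{l-1}(p+k).
\end{equation}
These identities also hold for $p\notin\Lambda$, where both sides vanish
because $0\in I_l$. Let $\w$ add the two channels and ignore any others.
Then
\begin{align}
y(s)&=\prod_{p\in\Lambda}\left(\sigma_p^2+z^L(p)\right),\label{eq:y}\\
z^L(p)&=\prod_{k_1\in I_1,\ldots,k_L\in I_L}\sigma_{p+k_1+\cdots+k_L}.
\nonumber
\end{align}
The sums $k_1+\cdots+k_L$ fill a run $I$ of $t+1$ offsets containing $0$.
The smallest sum occurs exactly once, and so does the largest. Hence
$z^L(p)$ is a monomial in the spins on $p+I$ in which \emph{both end spins
have exponent one}.

\emph{The state.}
If $\sigma_p=0$ for some $p\in\Lambda$, the factor at $p$ in
Eq.~\eqref{eq:y} vanishes. Otherwise that factor is $1$ when $p+I$ leaves
the lattice, and $1+z^L(p)\in\{0,2\}$ when it does not. Thus $\ket\psi$ is a
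product over rows of the state $\sum_{\sigma\in C}\ket\sigma$, where $C$
consists of the strings in $\{\pm1\}^n$ for which the monomial equals $1$ on
every run of $t+1$ sites.

Each of these checks determines either of its end spins from the other $t$
spins. We may therefore choose the spins on any run of $t$ sites freely, and
extend them uniquely to the left and to the right, using every check exactly
once. In other words,
\begin{equation}\label{eq:bij}
\begin{gathered}
\text{restriction to any run of $t$ sites}\\
\text{is a bijection }C\to\{\pm1\}^t.
\end{gathered}
\end{equation}

\emph{The entropy.}
From $|A|\leq|B|$ we get $n\geq\sqrt2\,\alpha>7\alpha/5$. A row that meets
$A$ therefore has $n-\alpha>2n/7$ sites in $B$. They form at most two runs,
one of which has at least $\lceil n/7\rceil\geq t$ sites.
By~\eqref{eq:bij}, distinct strings of $C$ differ on $B$, so the reduced
state of this row on $A$ is
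\begin{equation*}
2^{-t}\sum_{\sigma\in C}\ket{\sigma_A}\bra{\sigma_A}.
\end{equation*}
The $\alpha$ sites of $A$ in the row either contain a run of $t$ sites or
are contained in one. By~\eqref{eq:bij} again, $\sigma_A$ takes
$2^{\min\{\alpha,t\}}$ values, equally often. Exactly $\alpha^{d-1}$ rows
meet $A$, so the spectrum is flat and $\EE=\alpha^{d-1}\min\{\alpha,t\}$.
Eq.~\eqref{eq:main} follows, since $L(K-1)\geq LK/2$ and $n/7>\alpha/5$.
\hfill$\square$

\section{B. Width, Padding and Pooling}

This section is not needed for Theorem~\ref{thm:conv}. It treats the
variants mentioned in the main text.

\begin{claim}
In the setting of Theorem~\ref{thm:conv}:

(i) The lower bound~\eqref{eq:main} can be multiplied by
$q=\lfloor\log_2\min\{M,r_1,\ldots,r_L\}\rfloor$.

(ii) The same bound holds if there are no biases, and factors with
$p+k\notin\Lambda$ are left out of Eq.~\eqref{eq:layer}.

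(iii) If pooling layers with window $2^d$ and stride $2$ are placed between
the convolutions, the bound holds with $K$ in place of $LK$.

(iv) Every state defined by Eqs.~\eqref{eq:layer} and~\eqref{eq:pool} has
$\EE\leq\min\{\alpha^d,2dLK\alpha^{d-1}\}\log_2M$.
\end{claim}

\emph{Proof.}
(i) Label $2^q$ of the local states by tuples
$(\sigma^{(1)},\ldots,\sigma^{(q)})\in\{\pm1\}^q$. Use one channel $z_J$ for
each subset $J\subseteq\{1,\ldots,q\}$. Its input is
$z_J^0(p)=\prod_{i\in J}\sigma^{(i)}_p$ on labeled states and $0$ otherwise,
which is a linear function of $\x^0(p)$. Update $z_\emptyset$ like $u$ and
the other channels like $z$ in Eq.~\eqref{eq:uz}, and let $\w$ add them all.
A site in an unlabeled state gives a factor $0$. If there is no such site,
the factor at $p$ is $1$ when $p+I$ leaves the lattice, and otherwise it is
\begin{equation*}
\sum_J z^L_J(p)=\prod_{i=1}^q\left(1+z^L_{\{i\}}(p)\right).
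\end{equation*}
The state is thus a product of $q$ copies of the state in Appendix~A.

(ii) Replace each switched-off factor by $u^{l-1}(p+k)$. In each $z$
channel, multiply the factor with $k=0$ by $\epsilon^{t_l}$, and divide each
of the $t_l$ factors with $k\in I_l\setminus\{0\}$ by $\epsilon$. At a site
in an unlabeled state all channels still vanish, so $y=0$. If there is no
such site, then $u^l\equiv1$ on $\Lambda$ and
\begin{equation*}
z^l(p)=\epsilon^{|(p+I_l)\setminus\Lambda|}
\prod_{k\in I_l:\;p+k\in\Lambda}z^{l-1}(p+k).
\end{equation*}
By induction on $l$, these values tend to those of Eq.~\eqref{eq:uz} as
$\epsilon\to0$. The amplitudes therefore tend to the non-zero vector found
above, and the entropy converges by continuity.

(iii) Apply the construction with $L=1$ in the first convolution, and let
the first pooling layer multiply the values $\w\cdot\x^1(p)$ over each
block. Later convolutions copy this channel and later pooling layers
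multiply it. The amplitudes are those of the construction with $L=1$.

(iv) We follow the locality argument used for RBMs in Ref.~\cite{deng}. Each
factor of Eq.~\eqref{eq:pool} depends only on a cube of side $L(K-1)+1$. Let
$D$ be the set of sites of $A$ within $\ell_\infty$ distance $L(K-1)$ of
$B$, so that $|D|\leq\min\{\alpha^d,2dLK\alpha^{d-1}\}$. Once the states on
$D$ are fixed, no factor depends on both $A\setminus D$ and $B$. Hence
$\ket\psi$ is a sum of at most $M^{|D|}$ vectors that are products across
$(A,B)$, and $\EE\leq|D|\log_2M$.
\hfill$\square$

\section{C. Dicke States in Deep-Recurrent Networks}

\emph{Proof} (of Theorem~\ref{thm:rec}).
We use two hidden channels and set any others to zero. Let
$m=\lceil N/2\rceil$ and $\epsilon>0$. Let $\nu_j$ be the number of $2$'s
among $s_1,\ldots,s_j$, and put $v_j=\epsilon^{m-\nu_j}$. Take
$W^{(\mathrm H,1)}$ and $W^{(\mathrm I,2)}$ to be the identity, and
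\begin{gather*}
W^{(\mathrm I,1)}=\begin{pmatrix}1&1&0&\cdots&0\\
1&1/\epsilon&0&\cdots&0\end{pmatrix},\quad
W^{(\mathrm H,2)}=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\\
\h^1_0=(1,\epsilon^m)^\top,\quad \h^2_0=(1,0)^\top,\quad
W^{\mathrm O}=(0,1).
\end{gather*}
If some $s_j>2$, then $\h^1_N=0$ and $y=0$. Otherwise, induction in
Eq.~\eqref{eq:rac} gives $\h^1_j=(1,v_j)^\top$ and
$\h^2_j=\h^1_j\prod_{i=1}^{j-1}(1-v_i)$ for $j\geq1$, so
\begin{equation*}
y(s)=v_N\prod_{j=1}^{N-1}(1-v_j).
\end{equation*}
If the count reaches $m$ before time $N$, one of the factors is exactly
zero. If it does not, then as $\epsilon\to0$ every factor $1-v_j$ tends to
$1$, while $v_N$ tends to $1$ if $\nu_N=m$ and to $0$ if $\nu_N<m$. The
limiting state therefore has $s_N=2$, and on the first $N-1$ sites it is the
uniform superposition of the strings over $\{1,2\}$ with exactly
$m-1=\lfloor(N-1)/2\rfloor$ symbols $2$.

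Suppose that $a$ of these $N-1$ sites lie in $A$ and $b$ lie in $B$, so that
$|A|-1\leq a\leq b+1$. Grouping the strings by the number $i$ of $2$'s on
those $a$ sites gives a Schmidt decomposition, with probabilities
\begin{equation*}
P_i=\binom ai\binom b{m-1-i}\Big/\binom{a+b}{m-1}.
\end{equation*}
By Stirling's formula,
$\max_i\binom ki=\binom k{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt{k+1})$. Hence
\begin{equation*}
\max_iP_i=O\left(\sqrt{\frac{a+b+1}{(a+1)(b+1)}}\right)
=O\left(|A|^{-1/2}\right).
\end{equation*}
The entropy of the limiting state is at least
$-\log_2\max_iP_i\geq\frac12\log_2|A|-O(1)$, and the theorem follows by
continuity of the entropy.
\hfill$\square$

\end{document}
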